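# When the Greenberg-Pierskalla subdifferential characterizes the solution set of an upper semicontinuous quasiconvex program

Claude

*Autonomous unpublished manuscript*

**Abstract** Suzuki and Kuroiwa described the solution set of a quasiconvex program through one known solution and the Greenberg-Pierskalla subdifferential, assuming that the objective is upper semicontinuous and essentially quasiconvex. Their formulas can fail without essential quasiconvexity, and later work on that case uses other derivatives.

We show that for upper semicontinuous quasiconvex objectives on a real topological vector space, the Greenberg-Pierskalla subdifferential still suffices, except for an explicit class of degenerate problems, which are one-dimensional in nature. Our formulas use one auxiliary point. They apply directly if the objective is continuous or the known solution is relatively interior, and in a limiting form otherwise. For every degenerate problem we construct an objective of the same class with the same subdifferential and a strictly smaller nonempty solution set. We also prove, without semicontinuity, that the original formulas hold for all convex constraint sets exactly when the quasiconvex objective is essentially quasiconvex and has a nonempty subdifferential throughout its domain.

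**Keywords** quasiconvex programming · solution set · Greenberg-Pierskalla subdifferential · optimality condition

## 1 Introduction

One solution of a convex program carries enough information to identify all the others. Mangasarian [6] proved this by showing that the subdifferential does not vary on the relative interior of the solution set, and Burke and Ferris [1] gave a related description. In such results a feasible point is tested against the known solution by means of subgradients, without comparing objective values.

For quasiconvex programs, a natural tool is the subdifferential of Greenberg and Pierskalla [3]. Penot [7] used it to characterize optimality at points which are not local minimizers on the whole space. Suzuki and Kuroiwa [12] obtained six descriptions of the solution set for upper semicontinuous (usc) essentially quasiconvex functions on $\mathbb R^n$. In [13] they noted that these can fail without essential quasiconvexity, and treated usc quasiconvex functions by the richer Martínez-Legaz subdifferential. Ivanov [5] treated continuously differentiable functions by gradients. Further optimality conditions are given in [9–11]. To our knowledge, it has not been determined whether the Greenberg-Pierskalla subdifferential can describe the solution set in the presence of non-global local minimizers.

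In this paper we answer that question for usc quasiconvex functions $f$ on a real topological vector space. Let $S$ be the nonempty solution set, and let $L$ be the set where $f$ is below the optimal value, which we assume finite. Our main result, Theorem 6, distinguishes three cases.

1. The affine hull of $S$ misses $L$. This is exactly the case in which the four formulas of [12] based on an arbitrary solution hold for every choice of that solution.
2. The affine hull meets $L$, and $L$ contains no closed hyperplane. Then an auxiliary point repairs the formulas. For example, if $f$ is continuous and $\bar x\in S$, a feasible $x$ is a solution if and only if
$$\langle u,x-y\rangle=\langle v,y-\bar x\rangle=0$$
for some point $y$ and some subgradients $u$ at $x$ and $v$ at $y$.
3. The affine hull meets $L$, and $L$ contains a closed hyperplane. Then the subdifferential on the whole space, the constraint set and a known solution do not in general determine $S$.

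We also remove the other hypothesis of [12]. For essentially quasiconvex functions, upper semicontinuity can be replaced by the existence of one subgradient at a relative interior point of $S$, and this condition is necessary (Theorem 7). An example shows that the two hypotheses cannot simply be dropped together.

Section 2 contains notation and earlier results. Section 3 proves the invariance properties that we need. Section 4 gives an optimality condition, the characterizations, and examples. Section 5 relates the results to earlier work.

## 2 Preliminaries

Let $X$ be a real Hausdorff topological vector space with continuous dual $X^*$. A *hyperplane* is a set $\{x\mid\langle b,x\rangle=c\}$ with $b\in X^*\setminus\{0\}$ and $c\in\mathbb R$. We write $\operatorname{cl}A$ and $\operatorname{aff}A$ for the closure and the affine hull of $A$. We put $[x,p)=\{(1-\lambda)x+\lambda p\mid 0\le\lambda<1\}$ and $[x,p]=[x,p)\cup\{p\}$. For convex $A$, let
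$$\operatorname{ri}A=\{z\in A\mid \forall x\in A\ \exists\varepsilon>0:\ z+\varepsilon(z-x)\in A\}.$$
In $\mathbb R^n$ this is the usual relative interior.

We use three standard facts about a nonempty open convex set $U$.

- If a nonempty convex set $C$ misses $U$, there is $v\in X^*$ with $\langle v,q\rangle<\inf_C v$ for all $q\in U$ [8, Theorem 3.4]. We refer to this as separation.
- A nonzero $v\in X^*$ does not attain its supremum on $U$.
- If $x\in U$ and $p\in\operatorname{cl}U$, then $[x,p)\subset U$.

Let $f:X\to\mathbb R\cup\{+\infty\}$ and $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$. Put $L(f,<,\beta)=\{x\mid f(x)<\beta\}$, and define $L(f,\le,\beta)$ similarly. The function $f$ is *quasiconvex* if these sets are convex. It is *essentially quasiconvex* if, in addition, every local minimizer in $\operatorname{dom}f$ is a global minimizer on $X$. The Greenberg-Pierskalla subdifferential is
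$$\partial^{GP}f(x)=\{v\in X^*\mid \langle v,q\rangle<\langle v,x\rangle\text{ for all }q\in L(f,<,f(x))\}.$$
Its elements are called subgradients. Equivalently, $v\in\partial^{GP}f(x)$ means that
$$\langle v,x-y\rangle\le0\ \Longrightarrow\ f(x)\le f(y)\qquad(y\in X).\tag{1}$$

We consider the problem
$$(P)\qquad\text{minimize } f(x)\quad\text{subject to } x\in F,$$
with $f$ quasiconvex and $F\subset X$ convex. Unless stated otherwise, the optimal value $\alpha$ is finite and attained. The solution set $S$ is then nonempty and convex. We put
$$L=L(f,<,\alpha),\qquad M=L(f,\le,\alpha),\qquad \sigma(v)=\sup_{q\in L}\langle v,q\rangle .$$

**Definition 1** Problem $(P)$ is *degenerate* if $L\cap\operatorname{aff}S\ne\emptyset$ and $L$ contains a hyperplane.

For instance, if $\dim X\ge2$ and $L$ contains no line, then $(P)$ is nondegenerate. This covers all coercive quasiconvex objectives on $\mathbb R^n$ with $n\ge 2$.

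For $\bar x\in S$ and $x_0\in\operatorname{ri}S$, the sets studied in [12] are
$$\begin{aligned}
S_1&=\{x\in F\mid\exists v\in\partial^{GP}f(\bar x)\cap\partial^{GP}f(x):\langle v,x-\bar x\rangle=0\},\\
S_3&=\{x\in F\mid\partial^{GP}f(x_0)\subset\partial^{GP}f(x),\ \exists v\in\partial^{GP}f(x_0):\langle v,x-x_0\rangle=0\},\\
S_5&=\{x\in F\mid\exists v\in\partial^{GP}f(x):\langle v,x-\bar x\rangle=0\},
\end{aligned}$$
and the sets $S_2,S_4,S_6$ obtained from $S_1,S_3,S_5$, respectively, on replacing "$=0$" by "$\le0$". By (1), we always have
$$S_1\subset S_2\subset S_6\subset S,\qquad S_1\subset S_5\subset S_6,\qquad S_3\subset S_4\subset S.\tag{2}$$

**Theorem 1** [12, Theorem 8] *Let $X=\mathbb R^n$, let $f$ be usc and essentially quasiconvex, and let $\bar x\in S$ and $x_0\in\operatorname{ri}S$. Then $S=S_1=\dots=S_6$.*

The Martínez-Legaz subdifferential $\partial^Mf(x)$ consists of the pairs $(v,t)$ such that $\langle v,x\rangle\ge t$ and $f(y)\ge f(x)$ whenever $\langle v,y\rangle\ge t$.

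**Theorem 2** [13] *Let $X=\mathbb R^n$, let $f$ be usc and quasiconvex, and let $\bar x\in S$. Then*
$$S=\{x\in F\mid\partial^Mf(x)\cap\partial^Mf(\bar x)\neq\emptyset\}.$$

These two theorems are quoted for comparison only. Our proofs use the following lemmas.

**Lemma 1** *Let $U$ be nonempty, open and convex, and let $v\in X^*\setminus\{0\}$ be bounded above on $U$. Every hyperplane contained in $U$ is a level set of $v$. If $U$ contains no hyperplane, then some $w\in X^*\setminus\mathbb Rv$ is bounded above on $U$.*

*Proof* A linear functional bounded above on a hyperplane is constant on it, which gives the first claim. For the second, take $q\in U$. There is $d\in\ker v$ with $q+d\notin U$. Separation gives $w$ with $w<\langle w,q+d\rangle$ on $U$. In particular $\langle w,d\rangle>0$, so $w\notin\mathbb Rv$. ∎

**Lemma 2** *Let $h:X\to\mathbb R\cup\{+\infty\}$.*

(i) *If $h$ is usc and quasiconvex, then $\partial^{GP}h$ is nonempty at every point.*

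(ii) *If $\partial^{GP}h$ is nonempty at every point, then $h$ is quasiconvex.*

(iii) *If $L(h,<,h(z))$ contains a hyperplane $\{x\mid\langle b,x\rangle=c\}$, then*
$$\partial^{GP}h(z)\subset\{\lambda b\mid\lambda(\langle b,z\rangle-c)>0\},$$
*with equality if the left side is nonempty.*

*Proof* (i) If $L(h,<,h(z))$ is empty, then $0\in\partial^{GP}h(z)$. Otherwise, separate this open convex set from $z$.

(ii) Let $z\in[x,y]$ and $v\in\partial^{GP}h(z)$. One of $\langle v,x\rangle$ and $\langle v,y\rangle$ is at least $\langle v,z\rangle$. Hence $h(z)\le\max\{h(x),h(y)\}$ by (1).

(iii) A subgradient at $z$ is bounded above on the hyperplane. It therefore equals $\lambda b$ for some $\lambda$, and $\lambda c<\lambda\langle b,z\rangle$. Positive multiples of subgradients are subgradients, which gives the equality. ∎

## 3 Invariance properties of the subdifferential

We begin with a segment version of [12, Theorems 4 and 5].

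**Theorem 3** *Let $f$ be essentially quasiconvex and $L\ne\emptyset$. Let $x,x'\in S$ and $z=(1-\lambda)x+\lambda x'$ with $0<\lambda<1$. Then every $v\in\partial^{GP}f(z)$ is constant on $[x,x']$ and belongs to $\partial^{GP}f(x)\cap\partial^{GP}f(x')$.*

*Proof* No point of $S$ is a global minimizer on $X$, so none is a local minimizer. Thus $S\subset\operatorname{cl}L$. Since $z\in S$, we have $v<\langle v,z\rangle$ on $L$, and hence $v\le\langle v,z\rangle$ on $S$. This forces $\langle v,x\rangle=\langle v,x'\rangle=\langle v,z\rangle$, and both claims follow. ∎

Without essential quasiconvexity, a solution may lie outside $\operatorname{cl}L$. For usc $f$ the solutions still share a subgradient, but it need not be constant on $S$.

**Lemma 3** *Let $f$ be usc and quasiconvex, and let $L\neq\emptyset$.*

(i) *If $f(z)=\alpha$, then $\partial^{GP}f(z)=\{v\ne0\mid\sigma(v)\le\langle v,z\rangle\}$.*

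(ii) *There is $a\in X^*\setminus\{0\}$ with $\sigma(a)\le\inf_Fa$. Any such $a$ is a subgradient at every point of $S$.*

(iii) *For such an $a$, problem $(P)$ is degenerate if and only if $L$ contains a hyperplane and $a$ is not constant on $S$.*

*Proof* Part (i) holds because a nonzero functional does not attain its supremum on the open set $L$. Part (ii) follows by separating $L$ from $F$.

For (iii), suppose that $L$ contains a hyperplane. By Lemma 1 it is a level set of $a$. If $a$ is not constant on $S$, then $a$ takes every real value on $\operatorname{aff}S$, so $\operatorname{aff}S$ meets $L$. If $a$ is constant on $S$, then $a\ge\sigma(a)$ on $\operatorname{aff}S$, so $\operatorname{aff}S$ misses $L$. ∎

The next theorem is the central step. From a solution $x$, we can lower a given subgradient $v$ towards the value $\sigma(v)$ along a segment on which a second subgradient stays constant. The segment may leave $F$. We find it on the boundary of the cone of rays from $x$ through $L$.

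**Theorem 4** *Let $f$ be usc and quasiconvex, and suppose that $L$ is nonempty and contains no hyperplane. Let $x\in S$ and $v\in\partial^{GP}f(x)$. Then there are $p\in X$ and $u\in X^*$ such that*
$$\langle u,p-x\rangle=0,\qquad\langle v,p\rangle=\sigma(v),$$
*and*
$$f(y)=\alpha,\qquad u,v\in\partial^{GP}f(y)\tag{3}$$
*for all $y\in[x,p)$. If $M$ is closed, then (3) also holds for $y=p$.*

*Proof* By Lemma 3, $v\neq0$ and $\sigma(v)\le\langle v,x\rangle$. If equality holds, take $p=x$ and $u=v$. Assume now that $\sigma(v)<\langle v,x\rangle$, and put
$$K=\{x+\mu(q-x)\mid q\in L,\ \mu>0\},\qquad H=\{y\mid\langle v,y\rangle=\sigma(v)\},\qquad C=K\cap H.$$
The set $K$ is open and convex, and it contains $L$. For $q\in L$, the point $x+\mu(q-x)$ lies in $H$ exactly when
$$\mu=\frac{\langle v,x\rangle-\sigma(v)}{\langle v,x\rangle-\langle v,q\rangle},$$
and this number belongs to $(0,1)$. Since $M$ is convex, we obtain $\emptyset\ne C\subset M$.

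We claim that $C\ne H$. By Lemma 1 there is $w\notin\mathbb Rv$ with $\sigma(w)<\infty$. For small $\varepsilon>0$,
$$\sigma(v)+\varepsilon\sigma(w)<\langle v+\varepsilon w,x\rangle .$$
Thus $v+\varepsilon w<\langle v+\varepsilon w,x\rangle$ on $L$, and therefore on $K$. On the other hand, $v+\varepsilon w\notin\mathbb Rv$, so this functional is unbounded above on $H$. The claim follows.

The set $C$ is a nonempty, proper, relatively open subset of the connected set $H$. Hence there is $p\in H\cap\operatorname{cl}C$ with $p\notin K$. Separating $K$ from $p$, we get $u\in X^*$ with
$$\langle u,x\rangle+\mu\langle u,q-x\rangle<\langle u,p\rangle\qquad(q\in L,\ \mu>0).\tag{4}$$
Letting $\mu\to0$ gives $\langle u,x\rangle\le\langle u,p\rangle$. Letting $\mu\to\infty$ gives $\langle u,q-x\rangle\le0$ for all $q\in L$. Hence $u\le\langle u,x\rangle$ on $\operatorname{cl}K$, which contains $p$. Thus $\langle u,p\rangle=\langle u,x\rangle$. Taking $\mu=1$ in (4), and using $\langle v,x\rangle>\langle v,p\rangle=\sigma(v)$, we have
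$$\langle u,q\rangle<\langle u,y\rangle,\qquad\langle v,q\rangle<\langle v,y\rangle\qquad(q\in L,\ y\in[x,p]).$$
In particular $[x,p]$ misses $L$, and (3) holds at every $y\in[x,p]\cap M$.

For each real $\beta>\alpha$, the open convex set $L(f,<,\beta)$ contains $x$ and $C$. Its closure contains $p$, so the set itself contains $[x,p)$. It follows that $[x,p)\subset M$. If $M$ is closed, then also $p\in\operatorname{cl}C\subset M$. ∎

**Corollary 1** *Let $f$ and $L$ be as in Theorem 4. Let $x,z\in S$ and $v\in\partial^{GP}f(z)$ satisfy $\langle v,x\rangle>\langle v,z\rangle$. Suppose that $\langle v,z\rangle>\sigma(v)$ or that $M$ is closed. Then there are $y\in X$ and $u\in\partial^{GP}f(x)\cap\partial^{GP}f(y)$ with*
$$v\in\partial^{GP}f(y),\qquad\langle u,x-y\rangle=\langle v,y-z\rangle=0.$$

*Proof* Lemma 3 (i) gives $v\in\partial^{GP}f(x)$. Take $p$ and $u$ from Theorem 4. Since $\langle v,p\rangle\le\langle v,z\rangle<\langle v,x\rangle$, some $y\in[x,p]$ satisfies $\langle v,y\rangle=\langle v,z\rangle$. If $\langle v,z\rangle>\sigma(v)$, then $y\ne p$. So (3) holds at $y$ under either hypothesis. ∎

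## 4 Characterizations of the solution set

We first give an optimality condition which remains necessary at non-global local minimizers. Attainment of the minimum is not assumed in this theorem.

**Theorem 5** *Let $f$ be usc and quasiconvex, and let $x\in F\cap\operatorname{dom}f$. Consider the following statements.*

(a) *The point $x$ minimizes $f$ on $F$.*

(b) *There are $p\in X$, $u\in\partial^{GP}f(x)$ and $v\in\bigcap_{y\in[x,p)}\partial^{GP}f(y)$ such that*
$$\langle u,p-x\rangle=0,\qquad\langle v,z-p\rangle\ge0\quad\text{for all }z\in F.\tag{5}$$

(c) *There are $p\in X$, $u\in\partial^{GP}f(x)$ and $v\in\partial^{GP}f(p)$ satisfying (5).*

*Each of (b) and (c) implies (a). If $L(f,<,f(x))$ contains no hyperplane, then (a) implies (b). If moreover $f$ is continuous, then (a) implies (c).*

*Proof* Put $U=L(f,<,f(x))$. If $U=\emptyset$, all three statements hold, with $p=x$ and $u=v=0$. Let $U\ne\emptyset$.

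If (c) holds, then (1) gives $f(x)\le f(p)\le f(z)$ for all $z\in F$.

Suppose that (b) holds. For $y\in[x,p)$ we have $\langle u,x-y\rangle=0$, so $f(y)\ge f(x)$. Hence $v<\langle v,y\rangle$ on $U$, and in particular $v\ne0$. Letting $y\to p$ gives $v\le\langle v,p\rangle$ on $U$. The inequality is strict because $U$ is open. By (5), $F$ misses $U$, which is (a).

If (a) holds and $U=L$ contains no hyperplane, apply Theorem 4 with $v=a$ from Lemma 3 (ii). This gives (b). It also gives (c) when $f$ is continuous, since $M$ is then closed. ∎

For $z\in X$ and $\bar v\in X^*$, define
$$\begin{aligned}
T_1(z)=\{x\in F\mid{}&\exists y\in X,\ \exists u\in\partial^{GP}f(x)\cap\partial^{GP}f(y),\ \exists v\in\partial^{GP}f(y)\cap\partial^{GP}f(z):\\
&\langle u,x-y\rangle=\langle v,y-z\rangle=0\},\\
T_2(z)=\{x\in F\mid{}&\exists y\in X,\ \exists u\in\partial^{GP}f(x),\ \exists v\in\partial^{GP}f(y):\\
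&\langle u,x-y\rangle\le0,\ \langle v,y-z\rangle\le0\},\\
T_3(z)=\{x\in F\mid{}&x\in T_2(z+\lambda(x-z))\text{ for all }\lambda\in(0,1)\},\\
T_4(z,\bar v)=\{x\in F\mid{}&\exists y\in X,\ \exists u\in\partial^{GP}f(x):\\
&\bar v\in\partial^{GP}f(y),\ \langle u,x-y\rangle\le0,\ \langle\bar v,y-z\rangle=0\}.
\end{aligned}$$
These sets depend on $f$ only through $\partial^{GP}f$. In $T_4$ the second subgradient is prescribed in advance. We can now state the main result.

**Theorem 6** *Let $f$ be usc and quasiconvex.*

(i) *If $L\cap\operatorname{aff}S=\emptyset$, then $S=S_1=S_2=S_5=S_6$ for every $\bar x\in S$. Otherwise there is $\bar x\in S$ for which all four sets differ from $S$.*

(ii) *If $(P)$ is nondegenerate, then*
$$S=T_2(x_0)\ \text{ for every }x_0\in\operatorname{ri}S,\qquad S=T_3(\bar x)\ \text{ for every }\bar x\in S.$$
*If in addition $M$ is closed, in particular if $f$ is continuous, then*
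$$S=T_1(\bar x)=T_2(\bar x)=T_4(\bar x,\bar v)$$
*for every $\bar x\in S$ and every $\bar v\in\partial^{GP}f(\bar x)$.*

(iii) *If $(P)$ is degenerate, there are $\bar x\in S$ and a usc quasiconvex function $g$, continuous if $f$ is, such that*
$$\partial^{GP}g(z)=\partial^{GP}f(z)\ \text{ for all }z\in X,\qquad\bar x\in S_g\subsetneq S,$$
*where $S_g$ is the set of minimizers of $g$ on $F$. Any point of $\operatorname{ri}S$ can serve as $\bar x$, and $g$ can then be chosen with $\bar x\in\operatorname{ri}S_g$.*

*Proof* (i) Suppose that $L$ misses $\operatorname{aff}S$. If $L=\emptyset$, put $v=0$. Otherwise let $v$ separate $L$ from $\operatorname{aff}S$. Being bounded below on this affine set, $v$ is constant on it. In both cases $v$ is constant on $S$ and is a subgradient at every point of $S$. Thus $S\subset S_1$, and (2) gives the equalities.

Now let $q\in L\cap\operatorname{aff}S$. Since $S$ is convex and $q\notin S$, collecting the positive and the negative coefficients of an affine combination gives $q=\bar x+\mu(\bar x-x)$ with $x,\bar x\in S$ and $\mu>0$. Every $v\in\partial^{GP}f(x)$ satisfies
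$$(1+\mu)\langle v,x-\bar x\rangle=\langle v,x-q\rangle>0.$$
So $x\notin S_6$, and (2) completes the proof of (i).

(ii) We divide the proof into four steps.

*Step 1: all the sets are contained in $S$.* By (1), $x\in T_2(z)$ implies $f(x)\le f(z)$. Hence $T_2(z)\subset S$ for $z\in S$. The sets $T_1(z)$ and $T_4(z,\bar v)$ are contained in $T_2(z)$. If $x\in T_3(\bar x)$, upper semicontinuity gives
$$f(x)\le\limsup_{\lambda\downarrow0}f(\bar x+\lambda(x-\bar x))\le f(\bar x),$$
so $x\in S$.

For the reverse inclusions, fix $x\in S$. If $L=\emptyset$, then $\partial^{GP}f=X^*$ on $S$. For any $z\in S$, the choice $y=z$, $u=0$ then meets all the requirements. We therefore assume $L\ne\emptyset$ and take $a$ from Lemma 3 (ii). By nondegeneracy and Lemma 3 (iii), $L$ contains no hyperplane whenever $a$ is not constant on $S$.

*Step 2: $x\in T_2(x_0)$ and $x\in T_3(\bar x)$.* Let $z$ be either $x_0$ or $\bar x+\lambda(x-\bar x)$ with $0<\lambda<1$. We must show that $x\in T_2(z)$. In both cases $z=(1-\theta)x'+\theta x$ for some $x'\in S$ and $\theta\in(0,1)$. If $\langle a,x\rangle\le\langle a,z\rangle$, take $y=x$ and $u=v=a$. Otherwise
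$$\langle a,x\rangle>\langle a,z\rangle>\langle a,x'\rangle\ge\sigma(a),$$
and Corollary 1 with $v=a$ gives $x\in T_1(z)\subset T_2(z)$.

*Step 3: $x\in T_1(\bar x)$ if $M$ is closed.* If $\langle a,x\rangle=\langle a,\bar x\rangle$, take $y=x$ and $u=v=a$. If $\langle a,x\rangle>\langle a,\bar x\rangle$, apply Corollary 1 with $z=\bar x$ and $v=a$. In the remaining case, the same corollary gives $\bar x\in T_1(x)$. This is equivalent to $x\in T_1(\bar x)$, by exchanging $u$ and $v$.

*Step 4: $x\in T_4(\bar x,\bar v)$ if $M$ is closed.* Let $R=\{x+\mu(\bar x-x)\mid\mu\ge0\}$. If $R$ misses $L$, separation gives $u$ with $u<\inf_Ru$ on $L$. Then $u\in\partial^{GP}f(x)$. Since $u$ is bounded below on $R$, we have $\langle u,x-\bar x\rangle\le0$, and we may take $y=\bar x$.

If $R$ meets $L$, then, since $[x,\bar x]\subset S$, there is $\mu>0$ with $q=\bar x+\mu(\bar x-x)\in L$. As $q\in\operatorname{aff}S$, nondegeneracy shows that $L$ contains no hyperplane. Also $\langle\bar v,q\rangle<\langle\bar v,\bar x\rangle$, so $\langle\bar v,x\rangle>\langle\bar v,\bar x\rangle$. Corollary 1 with $z=\bar x$ and $v=\bar v$ provides $y$ and $u$.

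(iii) Take $a$ from Lemma 3 (ii). By Lemmas 1 and 3, $L$ contains a hyperplane $\{x\mid\langle a,x\rangle=c\}$, and $a$ is not constant on $S$. Choose $\bar x,x'\in S$ and $t\in\mathbb R$ with
$$\langle a,\bar x\rangle<t<\langle a,x'\rangle .$$
This is possible for any $\bar x\in\operatorname{ri}S$, because a linear functional that is not constant on $S$ cannot attain its maximum over $S$ at such a point. Note that $c<\sigma(a)<t$. Define
$$g(z)=f(z)+\max\{\langle a,z\rangle-t,\,0\}.$$
This function is usc, and it is continuous if $f$ is. We have $g\ge f$ everywhere and $g=f$ on $L\cup\{\bar x\}$. Consequently
$$S_g=\{x\in S\mid\langle a,x\rangle\le t\}.$$
This set contains $\bar x$ but not $x'$. If $\bar x\in\operatorname{ri}S$, then $\bar x\in\operatorname{ri}S_g$ because $\langle a,\bar x\rangle<t$.

We now compare the subdifferentials. If $z\in L$, then $L(g,<,g(z))=L(f,<,f(z))$, so they agree at $z$. Let $z\notin L$. Both strict level sets then contain $L$, and $\langle a,z\rangle\ne c$. By Lemma 2 (i) and (iii),
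$$\partial^{GP}g(z)\subset\{\lambda a\mid\lambda(\langle a,z\rangle-c)>0\}=\partial^{GP}f(z).$$
It suffices to show that $\partial^{GP}g(z)$ is nonempty.

- If $\langle a,z\rangle>c$, then $a\in\partial^{GP}f(z)$. Whenever $\langle a,y\rangle\ge\langle a,z\rangle$, both summands of $g$ are at least as large at $y$ as at $z$. Hence $a\in\partial^{GP}g(z)$.
- If $\langle a,z\rangle<c$, then $-a\in\partial^{GP}f(z)$. Whenever $\langle a,y\rangle\le\langle a,z\rangle$, we have $g(y)\ge f(y)\ge f(z)=g(z)$. Hence $-a\in\partial^{GP}g(z)$.

Thus $\partial^{GP}g=\partial^{GP}f$ on $X$. By Lemma 2 (i) and (ii), $g$ is quasiconvex. ∎

In the degenerate case, the proof shows that $a\in\partial^{GP}f(z)$ for every $z\in F$. Hence $f$, restricted to $F$, is a nondecreasing function of the single variable $\langle a,z\rangle$. This is the sense in which degenerate problems are one-dimensional.

Next we drop semicontinuity and determine for which objectives the original formulas hold.

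**Theorem 7** *Let $f$ be quasiconvex, not necessarily usc.*

(i) *Let $f$ be essentially quasiconvex, $\bar x\in S$ and $x_0\in\operatorname{ri}S$. Then $S=S_1=\dots=S_6$ if and only if $\partial^{GP}f(x_0)\ne\emptyset$.*

(ii) *The following statements are equivalent.*

- (a) *The function $f$ is essentially quasiconvex, and $\partial^{GP}f(x)\neq\emptyset$ for every $x\in\operatorname{dom}f$.*
- (b) *For every convex $F$ on which $f$ attains a finite minimum, $S=S_1=S_2=S_5=S_6$ for all $\bar x\in S$, and $S=S_3=S_4$ for all $x_0\in\operatorname{ri}S$.*
- (c) *For every closed segment or singleton $F$ on which $f$ attains a finite minimum, $S=S_6$ for all $\bar x\in S$.*

*Proof* If $L=\emptyset$, then $\partial^{GP}f=X^*$ on $S$, and $v=0$ gives all the equalities by (2). In proving the equalities we may therefore assume $L\neq\emptyset$.

(i) Every $x\in S$ is an endpoint of a segment in $S$ to which Theorem 3 applies with $z=x_0$. So every element of $\partial^{GP}f(x_0)$ is constant on $S$ and is a subgradient at every point of $S$. If such an element exists, then $S\subset S_1\cap S_3$, and (2) applies. If none exists, then $S_3=\emptyset\ne S$.

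(ii) Assume (a). For $x,\bar x\in S$, apply Theorem 3 to a subgradient at $(x+\bar x)/2$. This gives $x\in S_1$, and (b) follows from (2) and part (i). Clearly (b) implies (c).

Assume (c). Taking $F=\{x\}$ shows that $\partial^{GP}f(x)\ne\emptyset$ for $x\in\operatorname{dom}f$. Suppose that $x\in\operatorname{dom}f$ is a local minimizer and that $f(q)<f(x)$ for some $q$. Put $\bar x=x+\varepsilon(q-x)$. For small $\varepsilon>0$, local minimality and quasiconvexity make $f$ constant on $F=[x,\bar x]$, so $S=F$. But every $v\in\partial^{GP}f(x)$ satisfies $\langle v,x-\bar x\rangle=\varepsilon\langle v,x-q\rangle>0$. Hence $x\notin S_6$, contrary to (c). ∎

We close the section with two examples. The first illustrates Theorem 6 and shows that infeasible auxiliary points cannot be avoided.

**Example 1** On $\mathbb R^2$, let $m(x)=\max\{x_1,x_2\}$ and
$$f(x)=\min\{m(x),0\}+\max\{m(x)-1,0\},\qquad F=\{(t,t)\mid0\le t\le2\}.$$
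Then $f$ is continuous and quasiconvex, and $S=\{(t,t)\mid0\le t\le1\}$. The set $L$ is the open negative quadrant, so $(P)$ is nondegenerate. Let $\bar x=0$. At every $x\in F$,
$$\partial^{GP}f(x)=\partial^{GP}m(x)=\mathbb R^2_+\setminus\{0\}.$$
However, $\bar x$ is the only minimizer of $m$ on $F$. Thus no formula using only $F$, $\bar x$ and subgradients at feasible points can give the solution set for both objectives.

For $x=(t,t)$ with $0\le t\le1$, the choice $y=(t,0)$, $u=(1,0)$, $v=(0,1)$ shows that $x\in T_1(\bar x)$, since $\partial^{GP}f(y)=\mathbb R^2_+\setminus\{0\}$.

The second example shows that neither the closedness of $M$ nor upper semicontinuity can be omitted from Theorem 6 (ii).

**Example 2** Let $Q=(-1,1)^2\subset\mathbb R^2$ and $F=\{0\}\times[0,\frac12]$. For $k=0,1$, define the quasiconvex function
$$f_k(x)=\begin{cases}-1&x\in Q,\ x_2<0,\\ 0&x\in Q,\ x_2=0,\\ k&x\in Q,\ x_2>0,\\ 2&x\notin Q.\end{cases}$$
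The function $f_0$ is usc. Both problems have $L=(-1,1)\times(-1,0)$, so both are nondegenerate. The solution set is $F$ for $f_0$ and $\{0\}$ for $f_1$.

The sets $L(f_k,<,f_k(z))$, $k=0,1$, differ only when $z\in Q$ and $z_2>0$. They are then $L$ and $L'=(-1,1)\times(-1,0]$. For $q\in L'$ we have $q+\varepsilon(q-z)\in L$ for small $\varepsilon>0$. Hence $L-z$ and $L'-z$ generate the same cone. It follows that $\partial^{GP}f_0=\partial^{GP}f_1$, and these sets are nonempty everywhere.

The sets $T_i$ are therefore the same for both functions. Applying (1) to $f_1$ gives $T_2(0)=\{0\}$, which is not the solution set of $f_0$. Applying Theorem 6 to $f_0$ gives $T_3(0)=F$, which is not the solution set of $f_1$. Moreover, no formula in terms of the subdifferential, $F$ and the known solution $0$ can be correct for both functions.

## 5 Comparisons

The closest earlier results are Theorems 1 and 2. Theorem 1 follows from Theorem 7 (i) and Lemma 2 (i). Our proof of Theorem 7 uses the invariance argument of [12], but avoids the optimality condition $0\in\partial^{GP}f(x)+N_F(x)$ used there, where $N_F(x)$ is the normal cone. That condition can fail under the hypotheses of Theorem 7.

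**Example 3** On $\mathbb R^3$, let $f(x)=\arctan x_1$ if $x_2\ge0$, and $f(x)=2-x_2$ if $x_2<0$. The vector $(1,0,0)$ is a subgradient in the first region, and $(0,-1,0)$ is one in the second. There are no local minimizers, so $f$ satisfies Theorem 7 (ii)(a). For $F=\{x\mid x_1^2+(x_2+1)^2\le1\}$, the solution set is the $x_3$-axis, and all six formulas describe it. Yet every element of $N_F(0)=\mathbb R_+(0,1,0)$ vanishes at $(-1,0,0)\in L$. Hence $0\notin\partial^{GP}f(0)+N_F(0)$.

We turn to Theorem 2. If $f$ is usc, $L\ne\emptyset$ and $x\in S$, then
$$\partial^Mf(x)=\{(v,t)\mid v\ne0,\ \sigma(v)\le t\le\langle v,x\rangle\}.$$
So $\partial^Mf(x)$ records the number $\sigma(v)$ for each Greenberg-Pierskalla subgradient $v$. With this extra information, Theorem 2 covers degenerate problems as well. Theorem 6 shows that extra information is needed only for those problems.

If $L$ contains no hyperplane, even the known solution can be dispensed with.

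**Corollary 2** *Let $f,g:X\to\mathbb R$ be usc and quasiconvex, with $\partial^{GP}f=\partial^{GP}g$ on $X$. Suppose that $f$ attains its minimum on $F$ and that $L$ contains no hyperplane. Then $f$ and $g$ have the same minimizers on $F$.*

*Proof* Condition (b) of Theorem 5 depends only on the subdifferential and $F$. Hence $S\subset S_g$. Fix $\bar x\in S$. The same argument gives $S_g\subset S$ once we know that $L'=L(g,<,g(\bar x))$ contains no hyperplane.

Suppose that it contains one, and take $b\in\partial^{GP}g(\bar x)$. Then $b\ne0$, and by Lemma 1 the hyperplane is $\{x\mid\langle b,x\rangle=c\}$ with $c<\langle b,\bar x\rangle$. Let $H=\bar x+\ker b$. For $z\in H$ we have $g(z)\ge g(\bar x)$, so Lemma 2 gives
$$\partial^{GP}f(z)=\partial^{GP}g(z)=\{\lambda b\mid\lambda>0\}.$$
By (1), $f=\alpha$ on $H$. Also $L\ne\emptyset$, because $0\notin\partial^{GP}f(\bar x)$. Lemma 1 provides $w\notin\mathbb Rb$ with $\sigma(w)<\infty$. Since $w$ is unbounded above on $H$, some $z\in H$ satisfies $\langle w,z\rangle\ge\sigma(w)$. Then $w\in\partial^{GP}f(z)$ by Lemma 3 (i), a contradiction. ∎

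The Greenberg-Pierskalla optimality condition of Penot [7] and of [12, Theorem 7] is the case $p=x$ of Theorem 5 (c). It fails at the solution $(1,1)$ of Example 1, where Theorem 5 applies.

For continuously differentiable quasiconvex functions on $\mathbb R^n$, Ivanov [5] characterizes $S$ when $\nabla f(\bar x)\ne0$. When $\nabla f(\bar x)=0$, his characterization assumes pseudoconvexity at all nonoptimal feasible points. Theorem 6 (ii) needs neither differentiability nor pseudoconvexity, but it does require nondegeneracy.

Finally, chaining the implication (1) is a classical idea. It corresponds to indirect revealed preference, which goes back to Houthakker [4]. De Pascale and Pegon [2] use related chains with strict inequalities to construct quasiconvex potentials. The contribution of Theorem 6 is a converse for solution sets: under the hypotheses of part (ii), chains of length two certify every solution.

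## 6 Conclusion

For usc quasiconvex programs with a finite attained optimal value, degeneracy is the only obstruction to describing the solution set by the Greenberg-Pierskalla subdifferential and a known solution. For nondegenerate problems, one auxiliary point suffices if the objective is continuous or the known solution is relatively interior, and a limiting formula covers the remaining cases. Without semicontinuity, the formulas of Suzuki and Kuroiwa hold for all convex constraint sets precisely when the quasiconvex objective is essentially quasiconvex and has a subgradient at each point of its domain.
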